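\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem*{spread}{Spread Theorem}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\begin{document}
\title{Worst-Case Limits of Bounded Envy in Team Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wright and Vorobeychik score a partition of agents into teams by the fraction of agents whose envy is bounded by a single teammate. They show, with six agents, that this fraction cannot always be $1$. We show that for teams of size $k$ it can be forced down to $2/k+\epsilon$. More generally, for every $k\ge2$ and $\epsilon>0$ we construct very large instances, with asymmetric additive $0/1$ values, in which no partition bounds envy by $c$ teammates for more than a $(c+1)/k+\epsilon$ fraction of the agents. So the best bound that depends only on $k$ and can be promised to everyone is the vacuous one, $c=k-1$. For $1\le c\le k-1$, the fraction $(c+1)/k$ is exactly the optimal limiting guarantee in markets of $n$ agents whose number of types is unbounded but $o(n)$. With no assumption on types, the optimal guarantee for $c=1$ lies between $1/(8k)$ and $2/k$. Our construction also yields markets in which, at any prices and budgets, at most a $1/k+\epsilon$ fraction of the agents can receive the teams they demand.
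\end{abstract}

\section{Introduction}

Approximate envy-freeness is a central idea in the allocation of indivisible goods. When values are additive, goods can always be divided so that any envy disappears once a single good is removed from the envied bundle. \citet{WV15} carried this idea from course allocation \citep{Budish11} to team formation, where the agents are themselves the goods. They found that it does not fully survive the move: in one instance with two teams of three, every partition leaves some agent with envy that is not bounded by a single teammate. They therefore compared mechanisms by the \emph{fraction} of agents whose envy is so bounded. Their one-player-one-pick (OPOP) draft scored between $0.68$ and $0.79$ in experiments. Their market mechanism, A-CEEI-TF, came with a guarantee for all agents, conditional on the market clearing exactly and in the same way at every stage.

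Later research has concentrated on guarantees for all agents at once. For mutual $0/1$ friendships and $T$ teams of size $k$, \citet{LMNS23} bound envy by $O(\sqrt{k\log T})$ teammates and show that a bound of one can fail. \citet{SV26} improve the upper bound when agents have few friends. \citet{DEIKS25} study existence and complexity for more general friendships, and \citet{MCM24} do so for teams of three. The fraction of satisfied agents has been studied, under the name \emph{democratic fairness}, for dividing goods among fixed groups \citep{SS19}. We know of no worst-case analysis of this fraction in team formation.

We give such an analysis, by way of a new family of directed graphs. The closest earlier construction is due to \citet{AHLNVW15}, who used a theorem of \citet{Haight73} to build digraphs with no short cycles in which every small set has a common in-neighbor. In our terms, every possible team is liked in full by somebody. That is too weak to force envy, since those few admirers might be given good teams of their own. We need that, however the teams are formed, \emph{almost everybody} likes some team in full.

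We prove the following, for non-negative additive values and a fixed team size $k\ge3$.
\begin{enumerate}
\item There are large instances in which every partition bounds envy by $c$ teammates for at most a $(c+1)/k+\epsilon$ fraction of the agents. In particular, even a bound of $k-2$ teammates cannot be given to everyone (Proposition~\ref{P:main}).
\item The bound is tight in large markets with few types. For each $c\ge1$, a new mechanism, the cutoff draft, attains the fraction $(c+1)/k-o(1)$ when $c\le k-2$ and the $n$ agents have $o(n)$ types (Proposition~\ref{P:cutoff} and Corollary~\ref{C:exact}).
\item On every instance, a second mechanism, the open draft, bounds envy by a single teammate for an expected fraction of at least $1/(8k)$ (Proposition~\ref{P:open}). Random serial dictatorship, the Harvard Business School draft and OPOP guarantee no positive fraction (Proposition~\ref{P:drafts}).
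\item There are large instances in which no prices and budgets let more than a $1/k+\epsilon$ fraction of the agents receive their demand (Proposition~\ref{P:prices}).
\end{enumerate}
The first and last results concern all partitions, so they bind even a designer who knows the preferences. They use asymmetric values and a number of agents that is enormous compared with $k$. The positive results assume truthful reports.

\section{Mechanism Design Problem}

We use the model of \citet{WV15}. There is a set $N$ of $n$ agents. Agent $i$ has a value $u_i(j)\ge0$ for each other agent $j$, with $u_i(i)=0$, and $u_i(S)=\sum_{j\in S}u_i(j)$. When all values are $0$ or $1$, we say that $i$ \emph{likes} $j$ if $u_i(j)=1$. A mechanism returns a partition $\Q$ of $N$ into teams, and $\Q(i)$ denotes the team of $i$. Except where we say otherwise, $n=kT$ and there are $T$ teams of size $k$. We write $[L]=\{1,\dots,L\}$.

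\paragraph{Large Markets}
An instance has $\tau$ \emph{types} if $N$ splits into $\tau$ nonempty classes such that, for $i\ne j$, the value $u_i(j)$ depends only on the classes of $i$ and $j$. Wright and Vorobeychik study large markets by replicating agents. Replacing each agent by $R$ replicas gives an instance with $\tau\le n/R$.

\paragraph{Fairness}
An agent compares its own teammates with the teammates of another agent. It never envies a member of its own team, so only other teams matter.

\begin{definition}
Agent $i$ has \emph{envy bounded by $c$ teammates} in $\Q$, or is \emph{EF$c$}, if for every $j\notin\Q(i)$ there is a set $Z\subseteq\Q(j)\setminus\{j\}$ with $|Z|\le c$ and
\[
u_i(\Q(i))\ \ge\ u_i\big(\Q(j)\setminus(Z\cup\{j\})\big).
\]
We write $F_c(\Q)$ for the fraction of agents that are EF$c$.
\end{definition}

The score used by Wright and Vorobeychik is $F_1$. Every partition into teams of size $k$ has $F_{k-1}=1$, because all of $j$'s teammates may be removed. Our main result says that each further unit of fairness can cost one agent per team. It allows teams of unequal sizes.

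\begin{proposition}\label{P:main}
Let $K\ge2$ and $0<\epsilon<1$. There is a number $\tau$ such that, for every sufficiently large $n$, some instance with $n$ agents, $\tau$ types and $0/1$ values has the following properties. For every partition $\Q$ into teams of size at most $K$:
\begin{enumerate}
\item[(i)] for every integer $c\ge0$, at most $(c+1)|\Q|+\epsilon n$ agents are EF$c$;
\item[(ii)] all but at most $\epsilon n$ teams contain an agent that likes none of its teammates and likes every member of another team of the same size.
\end{enumerate}
\end{proposition}

For teams of size $k=K$, part (i) reads
\[
F_c(\Q)\le\frac{c+1}{k}+\epsilon .
\]
If sizes may range over an interval $[\underline{k},\overline{k}]$, the same bound holds with $\underline{k}$ in place of $k$. Taking $\epsilon<1/k$ shows that there may be no partition in which all agents are EF$(k-2)$. By part (ii), allowing a multiplicative error as well does not help, since the envious agent has utility zero.

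The proof rests on a lemma with two requirements that pull against each other. The first prevents the members of a team from all pleasing one another. The second makes nearly every agent see a team that would please it completely.

\begin{lemma}\label{L:graph}
Let $K\ge2$ and $0<\delta<1$. There is a number $\tau$ such that, for every sufficiently large $n$, some instance with $n$ agents, $\tau$ types and $0/1$ values has the following properties.
\begin{enumerate}
\item[(a)] The liking relation has no directed cycle of length at most $K$.
\item[(b)] Let $\G$ be any family of at least $\delta n$ pairwise disjoint nonempty sets of agents, each of size at most $K$. Then all but at most $\delta n$ agents like every member of at least one set in $\G$.
\end{enumerate}
\end{lemma}

\paragraph{Construction}
Let $z\ge2$ be a large integer depending on $K$ and $\delta$, to be fixed in the Appendix. Put
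\[
L=z^{(2K)^K},\qquad q_j=z^{-(2K)^{K-j}}\quad(0\le j\le K).
\]
Then $q_0=1/L$. For $j\in[K]$ we have $q_{j-1}=q_j^{2K}$ and $q_j\le1/z$, and $Lq_j$ is an integer.

A type is a tuple $x=(B_0(x),B_1(x),\dots,B_K(x))$ of subsets of $[L]$ in which $B_0(x)$ has exactly one element, the \emph{label} of $x$. Call $x$ \emph{proper} if its label lies in none of $B_1(x),\dots,B_K(x)$. An agent of type $x$ likes an agent of type $y$, written $x\to y$, exactly when
\begin{equation}\label{E:like}
x\text{ is proper}\qquad\text{and}\qquad B_{j-1}(y)\subseteq B_j(x)\ \text{ for all }j\in[K].
\end{equation}
Thus $B_j(x)$ contains every label that can be reached from $x$ in $j$ steps.

Let $\mu$ be the distribution on types in which the label is uniform on $[L]$ and, for $j\in[K]$, each element of $[L]$ belongs to $B_j$ with probability $q_j$, all independently. Every type has probability at least $L^{-(KL+1)}$. For $n\ge L^{KL+1}$, round the numbers $\mu(x)n$ up or down to integers $n_x$ with sum $n$, and create $n_x$ agents of type $x$. Then
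\begin{equation}\label{E:count}
1\le n_x\le2\mu(x)n .
\end{equation}

To see (a), suppose that $x_0\to x_1\to\dots\to x_r=x_0$ with $1\le r\le K$. By \eqref{E:like},
\[
B_0(x_0)=B_0(x_r)\subseteq B_1(x_{r-1})\subseteq\dots\subseteq B_r(x_0).
\]
So $x_0$ is not proper, which contradicts $x_0\to x_1$. We prove (b) in the Appendix. The difficulty there is that the designer may correlate the types within a team arbitrarily. The rapid growth of the densities $q_j$ absorbs any such correlation.

\begin{proof}[Proof of Proposition~\ref{P:main}]
Apply Lemma~\ref{L:graph} with $\delta=\epsilon/K^2$, and fix $\Q$. Call an agent \emph{exposed} if it likes every member of some team of the same size as its own. That team is not its own, since no agent likes itself.

Fix a size $\kappa\in[K]$. If fewer than $\delta n$ teams have size $\kappa$, they contain at most $K\delta n$ agents. Otherwise, by (b), at most $\delta n$ of their members are unexposed. Summing over $\kappa$, at most $K^2\delta n=\epsilon n$ agents are unexposed.

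By (a), the members of a team of size $\kappa$ can be ordered so that each likes only later members of the team. The member in position $r$ then has utility at most $\kappa-r$. An exposed member needs utility at least $\kappa-1-c$ to be EF$c$, which forces $r\le c+1$. So each team has at most $c+1$ exposed EF$c$ members, and (i) follows. The last member of each team likes no teammate, and at most $\epsilon n$ of these last members are unexposed. This gives (ii).
\end{proof}

\section{Team Formation Mechanisms}

We first examine the existing drafts and the market approach in the worst case. We then give two mechanisms that show how closely Proposition~\ref{P:main} can be matched. The proofs of the propositions are in the Appendix.

\subsection{Serial Dictatorship and Existing Drafts}

In random serial dictatorship (RSD), agents take turns in random order, and each one that is still unassigned selects its whole team. The Harvard Business School (HBS) and OPOP drafts both begin by making the first $T$ agents of a random order captains. Each captain in turn then selects its favorite unassigned agent. The two drafts continue differently, but this first round can already make almost everyone envious.

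\begin{proposition}\label{P:drafts}
Fix $k\ge3$. There are instances with two types and $0/1$ values on which the expected value of $F_1$ tends to $0$ as $n\to\infty$, for each of RSD, HBS and OPOP.
\end{proposition}

\subsection{Competitive Equilibrium}

A-CEEI-TF gives each agent $i$ a price $p_i$ and a budget $b_i$, and searches for prices at which the demanded teams fit together. Say that $i$ is \emph{served} by $\Q$ if $\Q(i)\setminus\{i\}$ costs at most $b_i$ and maximizes $u_i$ among all sets of $k-1$ other agents that cost at most $b_i$.

\citet{WV15} show that it may be impossible to serve everyone. One might still hope to serve almost everyone in a large market. Indeed, for a fixed number of courses, the clearing error of \citet{Budish11} is bounded independently of the number of students. In team formation this hope fails, even with arbitrarily unequal budgets.

\begin{proposition}\label{P:prices}
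Fix $k\ge2$ and $0<\epsilon<1$. For every sufficiently large multiple $n$ of $k$, there is an instance with $0/1$ values, and with a number of types independent of $n$, in which no prices, budgets and partition serve more than $(1/k+\epsilon)n$ agents.
\end{proposition}

\subsection{Cutoff Draft}

Fix $1\le c\le k-2$ and let $d=k-1-c$. We aim for teams made of $c+1$ captains of one type, who share $d$ picks. The following standard round-robin comparison will show that the captains are EF$c$.

\begin{observation}\label{O:compare}
Suppose that agent $i$ has distinct teammates $a_1,\dots,a_d$ such that, for each $r\in[d]$, every other team has at most $r$ members whom $i$ values strictly more than $a_r$. Then $i$ is EF$c$.
\end{observation}
\begin{proof}
Let $j\notin\Q(i)$, and let $v_1\ge\dots\ge v_{k-1}$ be $i$'s values for the teammates of $j$. Since $c\ge1$, we have $v_{c+r}\le v_{r+1}\le u_i(a_r)$. Removing the $c$ best teammates leaves value $\sum_{r=1}^d v_{c+r}\le u_i(\Q(i))$.
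\end{proof}

The existing drafts can violate this hypothesis because a captain may itself be desirable. We therefore draw captains only from types that are still available when the draft ends. Which types these are depends on who is picking, so we need a fixed point.

We run the draft in continuous time, as in the eating algorithm of \citet{BM01}. Each unit of time counts as one round, as in \citet{AFSV24}. Let $n_s$ be the number of agents of type $s$. For each type $t$, fix a strict ranking $\succ_t$ of all types that is consistent with its values. Give each type $s$ a \emph{cutoff} $\theta_s\ge0$, and call $s$ \emph{available} at all times strictly before $\theta_s$. Suppose that type $t$ always consumes its favorite available type. During $[0,d)$ it then consumes
\[
e_{ts}(\theta)=\Big(\min\{\theta_s,d\}-\max_{s'\succ_t s}\theta_{s'}\Big)^+
\]
units of type $s$, where $x^+=\max\{x,0\}$ and an empty maximum is $0$. We let type $t$ lead $g_t(\theta)=(\theta_t-d)^+$ teams. Supply equals demand when
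\begin{equation}\label{E:clear}
n_s=(c+1)\,g_s(\theta)+\sum_t g_t(\theta)\,e_{ts}(\theta)\qquad\text{for every type }s.
\end{equation}

\begin{definition}
A \emph{pattern} $\pi=(t;s_1,\dots,s_d)$ describes a team with $c+1$ captains of type $t$ and picks of types $s_1,\dots,s_d$. Its vector of type counts is $v_\pi$. The pattern is \emph{valid} for $\theta$ if $\theta_t>d$ and, for each $r\in[d]$, we have $\theta_{s_r}>r-1$ and $\theta_s\le r$ for all $s\succ_t s_r$.
\end{definition}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Find cutoffs $\theta$ that satisfy \eqref{E:clear}.
\STATE Write $(n_s)_s=\sum_\pi\lambda_\pi v_\pi$ with $\lambda_\pi\ge0$, using at most $\tau$ valid patterns.
\STATE Form $\lfloor\lambda_\pi\rfloor$ teams of each pattern $\pi$.
\STATE Sort the remaining agents by increasing cutoff, and deal them cyclically to the remaining teams.
\end{algorithmic}
\caption{Cutoff Draft.}
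\end{algorithm}

\begin{proposition}\label{P:cutoff}
Let $1\le c\le k-2$. On every instance with $\tau$ types, each step of the cutoff draft can be carried out, and the resulting partition satisfies
\[
F_c(\Q)\ \ge\ \frac{c+1}{k}-\frac{(c+1)\tau}{n}.
\]
\end{proposition}

Step 1 relies on a fixed-point theorem, and we make no claim about its running time. Together, Propositions~\ref{P:main} and~\ref{P:cutoff} determine the optimal guarantee in large markets with few types.

\begin{corollary}\label{C:exact}
Fix $k\ge2$ and $1\le c\le k-1$, and let $\tau(n)\to\infty$ with $\tau(n)=o(n)$. Let $\mathcal{I}_n$ be the set of instances with $n$ agents and at most $\tau(n)$ types. As $n\to\infty$ through multiples of $k$,
\[
\min_{I\in\mathcal{I}_n}\ \max_{\Q}\ F_c(\Q)\ \longrightarrow\ \frac{c+1}{k}.
\]
\end{corollary}
\begin{proof}
The case $c=k-1$ is trivial. Otherwise, Proposition~\ref{P:cutoff} gives the lower bound. For each $\epsilon$, the instance of Proposition~\ref{P:main} belongs to $\mathcal{I}_n$ for all large $n$, which gives the upper bound.
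\end{proof}

\subsection{Open Draft}

When agents have no replicas, the cutoff draft promises nothing. A simpler way to deal with desirable captains is to let them be picked.

The \emph{open draft} chooses a uniformly random ordered list of $m=\lceil T/4\rceil$ distinct captains. In each of $k-2$ rounds, each captain in order adds to its bundle its favorite agent, other than itself, that has not yet been picked. Each agent breaks ties by a ranking fixed in advance. A captain may be picked by another captain, in which case it joins that captain's bundle but still takes its turns.

At the end, each bundle is completed to a team with two unpicked agents. One of these is the bundle's own captain, if that captain is unpicked. The other $k(T-m)$ unpicked agents form the remaining teams.

\begin{proposition}\label{P:open}
Let $k\ge3$. On every instance, the open draft has $\mathbb{E}[F_1(\Q)]\ge1/(8k)$.
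\end{proposition}

By Proposition~\ref{P:main}, this guarantee is within a factor of $16$ of the best possible.

\section{Conclusion}

We studied how many agents can be promised bounded envy when teams of size $k$ are formed. The obstruction found by \citet{WV15} for one agent out of six extends to all but about two agents per team. Removing $c$ teammates in place of one raises this number only to $c+1$, and in large markets with few types the cutoff draft attains it. The high scores seen in experiments thus cannot be turned into a worst-case guarantee that is independent of team size, for any mechanism.

Three questions remain. We do not know whether $(c+1)/k-o(1)$ is attainable in large markets with no restriction on types. We do not know whether it is attainable by a strategyproof mechanism. Finally, with $\epsilon=1/(2k)$ our construction uses $\exp\exp\exp(O(k\log k))$ agents, and it would be useful to know the smallest market in which envy cannot be bounded by $k-2$ teammates.

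\section{Appendix}

\subsection{Proof of Lemma~\ref{L:graph}(b)}

We use a theorem of \citet{FKNP21}, which builds on work of \citet{ALWZ21}. An \emph{$\alpha$-random} subset of a finite set contains each element independently with probability $\alpha$.

\begin{spread}
There is an absolute constant $C$ with the following property. Let $A$ be a random nonempty subset of a finite set $X$, with $|A|\le\ell$ always, where $\ell\ge2$. Suppose that $\Pr[E\subseteq A]\le\rho^{|E|}$ for every $E\subseteq X$, and that $\alpha=C\rho\log\ell\le1$. Then an $\alpha$-random subset of $X$ contains some set in the support of $A$ with probability at least $1/2$.
\end{spread}

This is their Theorem~1.1, applied to the increasing family generated by the support of $A$. The fractional expectation-threshold of that family is at most $\rho$, because any fractional cover $f$ of it satisfies $1\le\mathbb{E}\sum_{E\subseteq A}f(E)\le\sum_E f(E)\rho^{|E|}$.

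Let $\eta=\delta/2$ and $h=\lceil\log_2(2/\eta)\rceil$. Choose $z$ so large that
\begin{equation}\label{E:z}
\frac Kz\le\frac\eta2\qquad\text{and}\qquad\frac{ChK\log(KL)}{\eta z}\le1 .
\end{equation}
This is possible because $\log(KL)=\log K+(2K)^K\log z$.

\paragraph{Liking as containment.}
Let $X=[K]\times[L]$. For types $x$ and $y$, define
\[
W(x)=\{(j,e)\in X: e\in B_j(x)\},\qquad A(y)=\{(j,e)\in X: e\in B_{j-1}(y)\}.
\]
Then $x\to y$ if and only if $x$ is proper and $A(y)\subseteq W(x)$. When $x$ is drawn from $\mu$, the set $W(x)$ contains each $(j,e)$ independently with probability $q_j$. For $E\subseteq X$, put $w(E)=\prod_{(j,e)\in E}q_{j-1}$. Then
\begin{equation}\label{E:one}
\mu\{y:E\subseteq A(y)\}\le w(E).
\end{equation}
Indeed, equality holds if $E$ has at most one element with $j=1$, and otherwise the left side is $0$.

\paragraph{A random member of $\G$.}
List each set in $\G$ as a $K$-tuple that includes all of its members, with repetitions if necessary. Choose one of these tuples uniformly at random, and let $Y_1,\dots,Y_K$ be the types of its entries. The sets in $\G$ are disjoint, so at most $n_y$ tuples have an agent of type $y$ in position $i$. By \eqref{E:count},
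\begin{equation}\label{E:marg}
\Pr[Y_i=y]\le\frac{n_y}{\delta n}\le\frac{\mu(y)}{\eta}.
\end{equation}
We use nothing else about the joint distribution of $Y_1,\dots,Y_K$.

Let $A=A(Y_1)\cup\dots\cup A(Y_K)$, which is nonempty because every type has a label. Fix a nonempty $E\subseteq X$. If $E\subseteq A$, then $E$ can be split into disjoint, possibly empty parts $E_1,\dots,E_K$ with $E_i\subseteq A(Y_i)$ for all $i$. There are $K^{|E|}$ possible splits. For a fixed split we have $\prod_i w(E_i)=w(E)$, so some index $i$ has $w(E_i)\le w(E)^{1/K}$. By \eqref{E:one} and \eqref{E:marg}, the event $E_i\subseteq A(Y_i)$ for this index has probability at most $w(E)^{1/K}/\eta$. Since $q_{j-1}^{1/K}=q_j^2\le q_j/z$, a union bound gives
\begin{equation}\label{E:spread}
\Pr[E\subseteq A]\ \le\ \frac{K^{|E|}}{\eta}\,w(E)^{1/K}\ \le\ \prod_{(j,e)\in E}\frac{Kq_j}{\eta z}.
\end{equation}

\paragraph{Equalizing the densities.}
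The Spread Theorem needs a single density. Form a set $X'$ by replacing each $(j,e)\in X$ with $Lq_j$ copies. Form $A'\subseteq X'$ by replacing each element of $A$ with one of its copies, chosen uniformly and independently. Then $1\le|A'|\le KL$.

A set $E'\subseteq X'$ with two copies of the same element is never contained in $A'$. For any other nonempty $E'$, each factor in \eqref{E:spread} is divided by $Lq_j$. Hence for all $E'\subseteq X'$,
\[
\Pr[E'\subseteq A']\le\rho^{|E'|},\qquad\text{where }\rho=\frac{K}{\eta zL}.
\]
Let $\alpha=C\rho\log(KL)$. By \eqref{E:z}, $h\alpha\le1/L$.

Let $W'$ be the union of $h$ independent $\alpha$-random subsets of $X'$. By the Spread Theorem, $W'$ contains a set in the support of $A'$ with probability at least $1-2^{-h}\ge1-\eta/2$. When it does, its projection to $X$ contains a set in the support of $A$. This projection includes the elements $(j,e)$ independently, each with probability at most $Lq_j\cdot h\alpha\le q_j$. It can therefore be coupled to lie inside $W(x)$, with $x$ drawn from $\mu$. We conclude that
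\[
\mu\{x: W(x)\text{ contains a set in the support of }A\}\ \ge\ 1-\eta/2 .
\]

\paragraph{Counting agents.}
A type drawn from $\mu$ fails to be proper with probability at most $q_1+\dots+q_K\le K/z\le\eta/2$. So outside a set of types of measure at most $\eta$, the type $x$ is proper and $W(x)$ contains a set in the support of $A$. An agent of such a type likes every member of the corresponding set in $\G$. By \eqref{E:count}, the exceptional types account for at most $2\eta n=\delta n$ agents. \qed

\subsection{Proof of Proposition~\ref{P:drafts}}

Call $\sigma=\lceil n^{2/3}\rceil$ of the agents \emph{stars}, and let every agent like exactly the stars other than itself. Suppose that some team contains two stars, and let $j$ be a third member of that team. A star remains among the teammates of $j$ after any one of them is removed. So no agent on a team without stars is EF$1$, and $F_1\le k\sigma/n\to0$. It suffices to show that a team with two stars forms with probability tending to $1$.

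Under RSD, the first agent selects $k-1\ge2$ stars once $n$ is large.

Under HBS and OPOP, the number of stars that are not captains is hypergeometric, with mean $(1-1/k)\sigma\ge2\sigma/3$ and variance at most $\sigma$. By Chebyshev's inequality, it is at least $\sigma/2$ with probability tending to $1$. For large $n$ we have $\lfloor\sigma/2\rfloor\le T$. The first $\lfloor\sigma/2\rfloor$ captains include a star with probability at least $1-(1-\sigma/n)^{\lfloor\sigma/2\rfloor}$, which also tends to $1$. When both events occur, an unassigned star remains at the turn of that star captain, who selects one. \qed

\subsection{Proof of Proposition~\ref{P:prices}}

Apply Lemma~\ref{L:graph} with $K=k$ and $\delta=\epsilon/(3k)$. Take $n$ large enough that $g=\lceil\delta n\rceil\le2\delta n$. Fix prices, budgets and a partition. If fewer than $g$ teams have a served member, then at most $kg\le\epsilon n$ agents are served.

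Otherwise, in each team $S$ with a served member, let $j_S$ be a served member of least budget. Let $\G$ consist of $g$ such teams for which $b_{j_S}$ is smallest. A served agent $i$ outside these teams has $b_i\ge b_{j_S}$ for all $S\in\G$, so it can afford each of the sets $S\setminus\{j_S\}$.

By Lemma~\ref{L:graph}(b), with at most $\delta n$ exceptions, such an agent likes every member of some $S\in\G$. It can then afford utility $k-1$, and since it is served, it likes all of its own teammates. By Lemma~\ref{L:graph}(a), each team has at most one member that does so. The number of served agents is therefore at most $kg+\delta n+T\le(1/k+\epsilon)n$. \qed

\subsection{Proof of Proposition~\ref{P:cutoff}}

\paragraph{Step 1.}
The Poincar\'e--Miranda theorem \citep[see][]{Kulpa97} concerns a continuous map $G$ from a box in $\mathbb{R}^\tau$ to $\mathbb{R}^\tau$. It states that $G$ has a zero if, for each $s$, we have $G_s\le0$ where the $s$th coordinate is smallest and $G_s\ge0$ where it is largest.

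Take the box $\prod_s[0,d+n_s]$, and let $G_s(\theta)$ be the right side of \eqref{E:clear} minus $n_s$. This map is continuous. If $\theta_s=0$, then $g_s=0$ and $e_{ts}=0$ for all $t$, so $G_s=-n_s<0$. If $\theta_s=d+n_s$, then $g_s=n_s$, so $G_s\ge cn_s>0$. Hence \eqref{E:clear} has a solution $\theta$.

\paragraph{Step 2.}
Let $t$ be a type with $g_t>0$, so that $\theta_t>d$. For $\phi\in[0,1)$ and $r\in[d]$, let $s_r$ be the $\succ_t$-best type available at time $r-1+\phi$. It exists because $t$ itself is available. We have $\theta_{s_r}>r-1$, and every $s\succ_t s_r$ has $\theta_s\le r-1+\phi<r$. So the pattern $\pi(t,\phi)=(t;s_1,\dots,s_d)$ is valid.

The times $r-1+\phi$ cover $[0,d)$ exactly once. Therefore the $s$th coordinate of $\int_0^1v_{\pi(t,\phi)}\,\mathrm{d}\phi$ is $(c+1)\mathbf{1}[s=t]+e_{ts}$, and \eqref{E:clear} says that
\[
(n_s)_s=\sum_{t:\,g_t>0}g_t\int_0^1v_{\pi(t,\phi)}\,\mathrm{d}\phi .
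\]
There are finitely many patterns, so $(n_s)_s$ lies in the cone in $\mathbb{R}^\tau$ generated by the vectors of valid patterns. By Carath\'eodory's theorem for cones, at most $\tau$ of them suffice. The coordinates of each $v_\pi$ sum to $k$, so $\sum_\pi\lambda_\pi=T$.

\paragraph{Steps 3 and 4.}
For $r\in[d]$, let $N_r$ be the set of agents whose type has cutoff at most $r$. A valid pattern has at most $r$ positions with such types, because its captains and its picks after the $r$th have cutoffs greater than $r$. So every team formed in Step 3 has at most $r$ members of $N_r$.

The agents left after Step 3 have type counts $\sum_\pi(\lambda_\pi-\lfloor\lambda_\pi\rfloor)v_\pi$, which are non-negative. They must fill
\[
T'=\sum_\pi(\lambda_\pi-\lfloor\lambda_\pi\rfloor)<\tau
\]
teams. There are $kT'$ of these agents, and at most $rT'$ of them belong to $N_r$. Those in $N_r$ come first in the sorted order, so Step 4 deals at most $r$ of them to any team. Thus every team has at most $r$ members of $N_r$, for every $r\in[d]$.

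\paragraph{Envy.}
Let $i$ be a captain of a team formed in Step 3, and let $a_1,\dots,a_d$ be the picks of that team. By validity, every agent that $i$ values strictly more than $a_r$ belongs to $N_r$. Observation~\ref{O:compare} shows that $i$ is EF$c$. There are $(c+1)(T-T')\ge(c+1)(T-\tau)$ such captains. Dividing by $n=kT$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{P:open}}

Let $d=k-2$. Exactly $md\le n-2T$ agents are picked, so every turn can be taken. The $2m+k(T-m)$ unpicked agents fill the remaining places.

First we show that every unpicked captain $i$ is EF$1$. Its picks $a_1,\dots,a_d$ are among its teammates. Any agent that $i$ values strictly more than $a_r$ was picked in one of the first $r$ rounds, and each team contains at most $r$ agents picked in those rounds. So Observation~\ref{O:compare} applies with $c=1$.

It remains to bound the probability that a captain is picked. This needs care, because a captain's own picks affect the picks of the others. Fix a position in the list, and condition on the captains in the other $m-1$ positions. The captain $i$ in the fixed position is then uniform over the other $n-m+1$ agents. Let $P$ be the set of agents picked in the \emph{reduced} draft, in which the turns of this position are skipped. The set $P$ does not depend on $i$. Let $P'$ be the set picked in the full draft.

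We claim that at every turn, the agents picked so far in the reduced draft have also been picked in the full draft. Turns of $i$ preserve this. Suppose that another captain picks $a$ in the reduced draft. In the full draft that captain chooses from a subset of the same options, so either $a$ has already been picked or it is picked now. This proves the claim. Hence $P\subseteq P'$ and $|P'\setminus P|=d$.

Suppose that $i\in P'\setminus P$, and let $j$ be the captain that picks $i$. Every agent in $N\setminus(P\cup\{j\})$ that $j$ ranks above $i$ was picked earlier, so it also lies in $P'\setminus P$. Thus $i$ is one of the $d$ favorites of $j$ in $N\setminus(P\cup\{j\})$.

It follows that $i$ can be picked only if it lies in $P$ or in one of these $m-1$ sets of $d$ favorites. The union of these sets does not depend on $i$ and has at most $2d(m-1)$ members. Since $m-1<T/4$,
\[
\Pr[i\text{ is picked}]\ \le\ \frac{2d(m-1)}{n-m+1}\ \le\ \frac{(k-2)T/2}{(k-1/4)T}\ <\ \frac12 .
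\]
The expected number of unpicked captains is therefore at least $m/2\ge T/8=n/(8k)$. \qed

\end{document}
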